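# Structural Dichotomies for Problems with Overlapping Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two matroid constraints on the same Boolean variables can be solved together in polynomial time, even when they have exponentially many common solutions. Three such constraints, given by oracles, can require exponentially many queries. We ask which patterns of overlap, among any number of constraints, are easy.

Let $\nu(H)$ be the largest number of variable-disjoint odd cycles that pass through a common constraint of the hypergraph $H$. We show that, for every $H$, the number of oracle queries needed to find a solution of maximum weight is $2^{\Theta(\nu(H))}$, up to factors polynomial in the size $|H|$. The upper bound is a Turing reduction to table constraints, and extends to sums of gross substitutes functions.

We obtain two dichotomies for running time in the oracle model, with no complexity assumption. On any class of bounded submodular width, the weighted problem is solvable in polynomial time if and only if $\nu(H)=O(\log|H|)$. The same criterion holds for the unweighted problem on any class in which each variable occurs in at most two constraints.

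## 1 Introduction

Structural restrictions on constraint satisfaction problems (CSPs) are well understood when constraints are tables [16], and much less so when they are global constraints given by algorithms. Thorstensen [23] showed that structural tractability carries over from tables under two conditions: partial assignments can be checked efficiently, and the places where constraints intersect have few solutions. Extending work of Cohen and Green [5], he applied the same idea to instances supplied with a decomposition into subproblems. He asked whether such conditions can be refined into dichotomy theorems.

Structural classifications are known for particular representations [2] and for conjunctions of among constraints [7]. Green and Jefferson [11] studied constraints given by propagators, and Cohen et al. [6] studied constraints whose overlaps have few inequivalent assignments. These approaches do not account for the best-known tractable overlap, Edmonds' matroid intersection [8], in which two constraints share all their variables and have exponentially many inequivalent assignments.

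For matroid constraints, several individual patterns are understood. Intersection of two matroids is tractable even with valuations [18]. Matroid parity needs exponentially many oracle queries [14, 15], and hence so does the *matchoid* problem [13], where every variable occurs in at most two constraints. Feder and Ford [9] found tractable cases with two occurrences per variable by restricting the relations. Kazda, Kolmogorov and Rolínek [24] solved the case of even Δ-matroids given as tables. To our knowledge, no classification by overlap pattern was known, even for matchoids.

In this paper we show that, for oracle access, matroid parity is the only obstruction on any hypergraph. An odd cycle through a constraint can tie two of its variables together, so $\nu$ disjoint cycles simulate a parity problem with $\nu$ pairs. Our main result is the converse. If no constraint lies on more than $\nu$ disjoint odd cycles, then $2^{O(\nu)}$ times a polynomial number of queries suffice. There is no restriction on arities, on the degrees of variables, or on the total number of odd cycles.

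The proof constructs a recursive subproblem decomposition with boundaries of size $O(\nu+1)$. We first show that the way two variables influence each other through a subproblem is always witnessed by the parity of a path. We then show that, after $O(\nu)$ variables are fixed, the instance seen from any one constraint is a single valuated matroid intersection, with subproblems attached at one or two variables.

What remains is to combine tables, which is NP-hard in general. We show how to do it efficiently under bounded submodular width, which covers every width restriction considered in [23], and for unweighted matchoids. In both settings this gives the exact boundary of polynomial time.

## 2 Preliminaries

In this section we define the constraints and the structural parameters that we use.

### 2.1 Matroid Constraints

A *hypergraph* $H=\langle V,E\rangle$ has a set $V$ of Boolean variables and a family $E$ of hyperedges covering $V$. Each hyperedge carries one constraint, so repeated scopes count as different hyperedges. We put $|H|=|V|+\sum_{f\in E}|f|$, and identify an assignment with the set of variables that it maps to 1.

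**Definition 1 (Matroid instance).** A *matroid instance* on $H$ has a matroid $M_f$ on each $f\in E$ and an integer weight for each variable. A *solution* is a set $X\subseteq V$ such that every $X\cap f$ is independent in $M_f$. The task is to find a solution of maximum weight. The instance is *unweighted* if all weights are 1.

The hypergraph and weights are given explicitly, and the matroids by independence oracles. For these constraints, an independence query is the same as a partial assignment check in the sense of [23]. Deciding whether some $X$ is a basis of every $M_f$ is a special case, obtained by weighting each variable by its degree.

Our algorithms work for a larger class of weighted constraints.

**Definition 2 (Substitutes instance).** A function $g:2^U\to\mathbb R$ is a *substitutes function*, also called gross substitutes or M$^\natural$-concave, if for all $X,Y\subseteq U$ and $i\in X\setminus Y$,
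$$g(X)+g(Y)\le\max\Big\{g(X-i)+g(Y+i),\ \max_{j\in Y\setminus X}\big(g(X-i+j)+g(Y+i-j)\big)\Big\}.$$
A *substitutes instance* on $H$ has an integer-valued substitutes function $g_f$ on each $f\in E$, given by a value oracle. The task is to maximise $\sum_f g_f(X\cap f)$.

A *paired problem* asks for the maximum of one substitutes function subject to equations $u_i+u_j=1$ on disjoint pairs of its coordinates. We use the following standard facts, and count arithmetic operations at unit cost.

**Theorem 1 ([18], [19, Chapter 6], [20]).**

1. Matroid rank functions and affine functions are substitutes functions. The class is closed under positive scaling, adding an affine function, fixing a coordinate, complementing all coordinates, and taking sums over disjoint sets of coordinates.
2. Substitutes functions are submodular. On two coordinates the converse holds.
3. A paired problem can be solved with polynomially many queries and operations.
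4. The optimum of a paired problem, as a function of the values prescribed on a set of unpaired coordinates, is a substitutes function.

Part 3 is valuated matroid intersection. Part 4 is closure under aggregation, restriction and projection.

A matroid instance becomes a substitutes instance on the same hypergraph as follows. Take $g_f(X)=L(r_f(X)-|X|)$, where $r_f$ is the rank function and $L$ exceeds every absolute weight, and add the weight of each variable to one function containing it. Removing an element of a circuit increases the objective, so every maximiser is a solution.

### 2.2 Structural Restrictions

**Definition 3 (Submodular width [16]).** The *submodular width* $\mathsf{subw}(H)$ is the least $s$ with the following property. For every monotone submodular $b:2^V\to\mathbb R_{\ge0}$ with $b(\emptyset)=0$ and $b(f)\le1$ for all $f\in E$, some tree decomposition of $H$ has $b(\chi)\le s$ for every bag $\chi$.

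Acyclic hypergraphs, and classes of bounded treewidth, hypertree width or fractional hypertree width, have bounded submodular width.

**Definition 4 (Petal number).** A *trail* of length $l$ is a sequence $x_0f_1x_1\dots f_lx_l$ in which the variables $x_i$ are distinct, $x_{i-1},x_i\in f_i$, and consecutive hyperedges are different. Hyperedges may otherwise repeat.

A *petal* at $e\in E$ is a trail of even length $l\ge2$ that does not use $e$ and has $x_0,x_l\in e$. Together with $e$, it forms an odd cycle. The *petal number* $\nu(H)$ is the maximum, over $e\in E$, of the number of variable-disjoint petals at $e$.

Deleting variables or hyperedges does not increase $\nu$.

**Example 1.** Two hyperedges on the same $n$ variables have $\nu=0$, while three have $\nu=\lfloor n/3\rfloor$. Both hypergraphs are acyclic.

**Example 2.** A matchoid is described by a multigraph whose vertices are the constraints and whose edges are the variables. Start with any cubic graph and replace each vertex by an arbitrary bipartite multigraph, attaching the three original edges anywhere in it. A petal must use two of these three edges, so $\nu\le1$. These instances have unbounded arity and can be arbitrarily far from bipartite.

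It is convenient to view trails as ordinary paths, as is done for graphs in [12].

**Definition 5 (Slot graph).** A *slot* is a pair $(v,f)$ with $v\in f$. The nodes of the *slot graph* are the variables and the slots. Each variable is adjacent to its slots, and the slots of each constraint form a clique. A variable *owns* itself and its slots.

A path between two variables that visits $l+1$ variables gives a trail of length $l$, and every trail arises in this way.

**Lemma 1.** Let $C$ be a set of nodes of a slot graph $G$, let $D$ be a component of $G-C$, and let $U$ be the set of constraints with a slot in $D$. Then all slots of $U$ lie in $D\cup C$. Every variable with a slot in $U$ either owns a node of $C$, or lies in $D$ together with all its slots.

*Proof.* The first claim holds because the slots of a constraint form a clique. The second follows because the nodes owned by a variable induce a connected graph. ∎

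## 3 A Lower Bound for Every Hypergraph

Petals allow us to embed the hard parity instances of Lovász [15] and of Jensen and Korte [14].

**Theorem 2.** Let $\nu=\nu(H)\ge2$. Any randomised algorithm that finds the optimum value of every unweighted matroid instance on $H$ with probability at least $2/3$ makes at least $2^\nu/(3\nu+3)$ queries in the worst case. This holds even with rank oracles.

*Proof.* Fix $\nu$ disjoint petals at $e$, and make every variable outside them a loop. For $f\ne e$, let $M_f$ allow at most one of $x_{i-1},x_i$ whenever a petal has $f_i=f$, and impose nothing else on petal variables. These pairs are disjoint, so $M_f$ is a partition matroid.

The ends of the petals form $\nu$ pairs in $e$. Put $h=\lfloor\nu/2\rfloor$, and call a union of $h$ pairs a *candidate*. For a family $\mathcal F$ of candidates, call a set of ends independent if it has at most $2h$ elements and is not a candidate outside $\mathcal F$. Distinct candidates share at most $2h-2$ elements, so this is a sparse paving matroid. Use it as $M_e$, leaving the inner variables of petals free.

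A petal of length $l$ contributes at most $l/2+1$ variables to a solution, with equality only for $x_0,x_2,\dots,x_l$. It can contribute $l/2$ without using either end. The optimum is therefore $\sum l/2+h$ if $\mathcal F\neq\emptyset$, and one less otherwise.

The rank functions for $\mathcal F=\emptyset$ and $\mathcal F=\{B\}$ differ only on queries whose set of ends is $B$. Hence, when $\mathcal F=\emptyset$, each candidate must be queried with probability at least $1/3$. There are $\binom\nu h\ge2^\nu/(\nu+1)$ candidates. ∎

## 4 Subproblems with Two Boundary Variables

A subproblem that meets the rest of an instance in two variables acts as a binary cost function. We now show that the parities of its trails determine whether this function can be strictly supermodular or strictly submodular. Results of this kind for network flows are due to Gale and Politof [10] and to Murota and Shioura [21]. Here a variable may occur in any number of constraints.

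The induction requires negated and repeated occurrences of variables.

**Definition 6 (Network).** A *network* has Boolean variables with real weights, and constraints. Each constraint has a set of slots and a substitutes function on them. Each slot belongs to a variable and has a *polarity* $\pm1$. It takes the value of its variable if the polarity is $+1$, and the complementary value otherwise. The objective is the sum of the functions and the weights of the variables set to 1.

The slot graph is defined as before, and Lemma 1 still holds. The *sign* of a path between two variables that visits $l+1$ variables is $(-1)^l$ times the product of the polarities of the variable–slot edges that it uses.

In an ordinary instance all polarities are $+1$, so positive paths correspond to trails of even length.

**Theorem 3.** Let $x\ne y$ be variables of a network, and let $F(a,b)$ be its optimum subject to $x=a$ and $y=b$. If
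$$\Delta=F(1,1)+F(0,0)-F(1,0)-F(0,1)$$
is nonzero, then some $x$–$y$ path has the sign of $\Delta$.

*Proof.* To *switch* a variable is to replace it by its complement, negating its weight and the polarities of its slots. Switching $x$ or $y$ negates both $\Delta$ and the signs of all $x$–$y$ paths. Switching another variable changes neither. We may therefore take a counterexample in which $\Delta>0$ and every $x$–$y$ path is negative. Choose one with the fewest variables and constraints in total.

*Step 1: there are only two optima.* Adjust the weights of $x$ and $y$ so that $F(1,1)=F(0,0)$ and $F(1,0)=F(0,1)$. This preserves $\Delta$, so all optimal assignments have $x=y$. Choose an optimum with $x=y=1$ and one with $x=y=0$ at minimum Hamming distance, and fix the variables on which they agree. A third optimum in the remaining cube would give a closer pair.

After switching, we may thus assume that the network is *rigid*, meaning that its optima are exactly the two constant assignments. Every rigid network containing $x\neq y$ has $\Delta>0$. Both $x$ and $y$ have slots, since otherwise $\Delta=0$.

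*Step 2: small separations are trivial.* For a set $U$ of constraints, call a variable *exposed* if it has a slot in $U$ and either belongs to $\{x,y\}$ or has a slot outside $U$. We claim that every nonempty proper $U$ has at least three exposed variables.

Let $F_U$ be the optimum of $U$, including the weights of its unexposed variables, as a function of the exposed variables. If at most one variable is exposed, then $F_U$ is affine. Replacing $U$ and its unexposed variables by a weight gives a smaller counterexample. Suppose that exactly $p$ and $q$ are exposed, and define $\Delta_U$ from $F_U$ as above.

If $\Delta_U\le0$, some affine function agrees with $F_U$ at $(0,0)$ and $(1,1)$ and is at most $F_U$ elsewhere. Replacing $U$ by this function preserves rigidity, and again gives a smaller counterexample.

If $\Delta_U>0$, then by minimality $U$ contains a positive $p$–$q$ path. In particular, $\{p,q\}\ne\{x,y\}$. Delete $U$ and its unexposed variables, identify $p$ with $q$, and add $F_U(1,1)-F_U(0,0)$ to their combined weight. The result is rigid and smaller, so it has a positive $x$–$y$ path. Inserting the positive $p$–$q$ path where needed gives such a path in the original network. This contradiction proves the claim.

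Let $G$ be the slot graph. The claim and Lemma 1 give the following.

> $(*)$ Suppose that $|C|\le2$ and that a component $D$ of $G-C$ contains a slot but neither $x$ nor $y$. Then every slot lies in $D\cup C$, and $C$ consists of one node owned by $x$ and one owned by $y$.

Indeed, let $U$ be the set of constraints meeting $D$. Each exposed variable owns a node of $C$. Hence $U$ contains all constraints, and both $x$ and $y$ are exposed.

Moreover, $G$ has an $x$–$y$ path, and so does $G-b$ for every variable $b\notin\{x,y\}$. Otherwise the constraints meeting the component of $x$ would form a nonempty proper set exposing at most $x$ and $b$.

*Step 3: every variable other than $x,y$ has at most two slots.* Suppose that $b\notin\{x,y\}$ has at least three. Every constraint then has at least three slots, by Step 2 if there are several constraints, and because of $b$ if there is only one. Thus $G-b$ has an $x$–$y$ path $P$ containing at least three slots, since a path with only two can be lengthened inside their clique.

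There are three paths from $b$ to $P$ that are disjoint except at $b$. If not, Menger's theorem gives a set $C$ of at most two nodes separating $b$ from $P$. The component of $b$ contains a slot, so $(*)$ puts all slots of $P$ in $C$, which is impossible.

Among all $x$–$y$ paths $P$ in $G-b$ and all such triples $L_1,L_2,L_3$, meeting $P$ only at their ends $p_1,p_2,p_3$ in this order, choose one with $L_2$ shortest. We claim that $L_2$ is a single edge.

Otherwise its interior contains a slot. By $(*)$ with $C=\{b,p_2\}$, there is a path $Q$ in $G-C$ from an inner node $u$ of $L_2$ to a node $v$ of $P\cup L_1\cup L_3$, internally disjoint from all four paths. By symmetry, assume that $v$ lies on $L_1$, or on $P$ before $p_2$. Reroute $P$ to run from $x$ to $v$, along $Q$ to $u$, along $L_2$ to $p_2$, and then to $y$. There are three cases.

- If $v$ is an inner node of $L_1$, reach it through $p_1$, and shorten $L_1$ to end at $v$.
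- If $v$ lies on $P$ at or after $p_1$, keep $L_1$.
- If $v$ lies on $P$ before $p_1$, extend $L_1$ backwards along the old path to $v$.

In each case the middle path now ends at $u$ and is shorter, a contradiction. Hence $p_2$ is a slot of $b$.

Now consider four $x$–$y$ paths: $P$ itself and, for each $i<j$, the path that leaves $P$ along $L_i$ and returns along $L_j$. Every edge lies on an even number of them. So does every node except $b$ and $p_2$, each of which lies on three. Of these two nodes, only $b$ is a variable. The product of the four signs is therefore $-1$, so the paths are not all negative. This contradiction completes Step 3.

*Step 4: the network is a paired problem.* Label clique edges $+1$ and variable–slot edges by their polarities. At each two-slot variable other than $x,y$, negate the label of one edge. The product of labels along an $x$–$y$ path is minus its sign, and so equals $+1$.

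Every cycle is joined to $\{x,y\}$ by two disjoint paths, by Menger's theorem and $(*)$. Its two arcs then give two $x$–$y$ paths, so its product is also $+1$. Consequently there are node signs $\sigma$, with $\sigma(x)=\sigma(y)=1$, such that each label is the product of the signs of its ends. In particular, $\sigma$ is constant on each clique.

In each constraint with $\sigma=-1$, complement all coordinates of the function and negate all polarities. This preserves the objective. Now all slots of $x$ and $y$ are positive, and the slots of any other two-slot variable have opposite polarities.

Absorb the weights into the functions, and treat the slots of $x$ and $y$ as independent coordinates. We obtain a paired problem whose optimum is submodular in these coordinates, by Theorem 1. Applying submodularity to the slots of $x$ and the slots of $y$ gives $\Delta\le0$, a contradiction. ∎

## 5 Hypergraphs with Few Petals

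We next describe a hypergraph as seen from one of its hyperedges. Petals can be expressed as nonzero paths in an undirected group-labelled graph, for which Wollan [25] proved a polynomial relation between packing and covering. To locate the boundary of polynomial time we need a linear relation, as well as a description of what is left after the covering set is removed.

### 5.1 Packing and Covering

Fix a graph $G$ and a node set $A$. A set $X$ is *linked* if there are $|X|$ disjoint paths from $X$ to $A$. Paths may be trivial, and separators may meet $X$ or $A$.

**Lemma 2.** Given a family $\mathcal Y$ of three-element node sets, we can find in polynomial time, for some $t$, both $t$ disjoint members of $\mathcal Y$ whose union is linked, and a set $C$ of at most $21t$ nodes such that no member is linked by paths avoiding $C$.

*Proof.* Let $r(X)$ be the maximum number of disjoint $X$–$A$ paths. This is a matroid rank function [17], and equals the minimum size of an $X$–$A$ separator. Greedily choose a maximal collection of disjoint members with linked union $X_0$. If it has $t$ members, then $r(X_0)=3t$, and $r(X_0\cup Y)\le3t+2$ for all $Y\in\mathcal Y$.

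Given $X_i$, let $F_i$ be its matroid closure, and let $C_i$ be a minimum $F_i$–$A$ separator. Every node separated from $A$ by $C_i$ belongs to $F_i$. In particular, $C_i\subseteq F_i$.

Take $|C_i|$ disjoint $F_i$–$A$ paths. Each contains exactly one node of $C_i$. For $c\in C_i\setminus A$, let $c'$ be the successor of $c$ on its path. Then $c'$ reaches $A$ without meeting $C_i$, so $c'\notin F_i$. Obtain $X_{i+1}$ by adding all these successors to $F_i$. The rank at most doubles, so $C=C_0\cup C_1\cup C_2$ has at most $21t$ nodes.

Suppose that $Y\in\mathcal Y$ is linked by paths avoiding $C$, and put $d_i=r(F_i\cup Y)-r(F_i)$. We show that, for $i\le2$, the inequality $d_i\le2$ implies $d_{i+1}\le d_i-1$. Since $d_0\le2$, this gives the contradiction $d_3<0$.

A minimum $(F_i\cup Y)$–$A$ separator $C^*$ has at most $|C_i|+2$ nodes. At least three of them lie on the paths from $Y$, and hence outside $C_i$. Therefore some $c\in C_i$ is not in $C^*$. As $C^*$ separates $c$ from $A$, we have $c\notin A$, and $C^*$ also separates its neighbour $c'$ from $A$.

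Thus adding $c'$ increases the rank of $F_i$, but not that of $F_i\cup Y$. Since $F_i+c'\subseteq F_{i+1}$, submodularity gives $d_{i+1}\le d_i-1$. ∎

We also use two known results. An *$A$-path* has distinct ends in $A$ and no other node in $A$.

**Theorem 4.**

1. [3, 4] In a multigraph with edge labels in $\mathbb Z_2$, we can find in polynomial time, for some $t$, both $t$ disjoint $A$-paths of nonzero total label and a set of at most $2t$ nodes meeting all such paths.
2. [1] For fixed $a$ and $m$, we can decide in polynomial time whether all paths between two given nodes of an undirected graph have length $a$ modulo $m$.

### 5.2 The Core of a Hyperedge

A trail is *private* to a set $T$ of hyperedges if it uses only hyperedges of $T$, and its inner variables occur in no hyperedge outside $T$.

**Theorem 5.** Given $H$ and $e\in E$, we can find in polynomial time a set $Z$ of at most $23\nu(H)$ variables, and a partition of $E$ into single *core hyperedges*, including $e$, and sets called *links* and *leaves*, with the following properties.

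1. Outside $Z$, a leaf shares at most one variable with the other hyperedges. A link shares exactly two, called its *ends*.
2. Say that $v\notin Z$ has one *occurrence* in each core hyperedge containing it, and one in each link of which it is an end. Every such variable has at most two occurrences.
3. The occurrences have signs. Two occurrences of one variable have opposite signs, and all occurrences in one core hyperedge have the same sign.
4. If the two occurrences in a link have the same sign, all private trails between its ends have odd length. Otherwise they all have even length.

*Proof.* Write $\nu=\nu(H)$, and let $A$ be the set of slots of $e$.

*Step 1: removing forks.* A *fork* consists of a variable $b$ and two of its slots. A linked fork gives three paths from $b$ to $A$, disjoint except at $b$, which we stop when they first reach $A$. Two of them contain the same number of variables modulo 2. Their union is an $A$-path with an odd number of variables, and hence gives a petal.

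Apply Lemma 2 to the forks. We have $t\le\nu$. Let $Z_1$ consist of the owners of the nodes returned, so that $|Z_1|\le21\nu$. In $H_1=H-Z_1$, no variable has three paths to $A$ that are disjoint except at their start.

*Step 2: merging hyperedges.* In this step, the *boundary* of a set of hyperedges consists of the variables of $H_1$ that it shares with the others. We maintain a partition of the hyperedges, initially into singletons, in which $\{e\}$ is a part. Every nonsingleton part will have a connected slot graph in $H_1$ and at most two boundary variables. Call a part other than $\{e\}$ *thin* if it has at most one boundary variable.

Form the quotient of $H_1$ by replacing each nonsingleton part by one hyperedge on its boundary. Suppose that a variable $b$ lies in three parts that are not thin. Three paths from $b$ to $A$ in the slot graph of the quotient, disjoint except at $b$, would lift to $H_1$, because each nonsingleton part is connected and is crossed at most once. Hence some set $C\not\ni b$ of at most two nodes separates $b$ from $A$ in this graph.

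Let $U$ be the set of parts with a slot in the component of $b$. It does not contain $\{e\}$. Its union is connected and, by Lemma 1, has at most two boundary variables. At least one of the three parts at $b$ belongs to $U$. If it were the only member, then $C$ would consist of two slots of $b$, and Lemma 1 would make that part thin.

So $|U|\ge2$, and we merge its members. We repeat this until every variable of $H_1$ lies in at most two parts that are not thin.

*Step 3: removing odd cycles.* Let $G'$ be the slot graph of the quotient without its thin parts. Give label 1 to one edge at each variable of degree two, and label 0 to all other edges. Then, for each nonsingleton part $T$, replace the edge between its two slots as follows. Include an edge of label 0 if an odd private trail joins the two boundary variables of $T$, and an edge of label 1 if an even one does. Here private trails are taken in $H$.

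At least one of these edges is present, because $T$ is connected. Theorem 4(2) determines which are present: after subdividing each clique edge three times, a path representing a trail of length $l$ has length $2l$ modulo 4.

An $A$-path in $G'$ lifts to $H$ by inserting private trails, and its label is the number of variables on the lifted path modulo 2. Disjoint nonzero $A$-paths therefore give disjoint petals. By Theorem 4(1), at most $2\nu$ nodes meet all nonzero $A$-paths. Add their owners to $Z_1$ to obtain $Z$.

*Step 4: the partition.* Let $\Gamma$ be the multigraph whose vertices are the parts that are not thin, and whose edges are the variables outside $Z$ lying in two of them. Let $K$ be the component of $\{e\}$ after all bridges are deleted. The singleton parts in $K$ are the core hyperedges, and the other parts in $K$ are the links. Both boundary variables of a link are edges of $K$, since $K$ has no bridge. Property 2 follows from Step 2.

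Group the remaining parts into leaves, putting two parts together whenever they share a variable outside $Z$. If all members of a leaf are thin, they have at most one boundary variable between them. Otherwise the members that are not thin form a connected subgraph of $\Gamma-K$, and they contain the boundary variable of every thin member. At most one edge joins this subgraph to $K$, since two would lie on a cycle. This proves property 1.

*Step 5: the signs.* If $K$ has one vertex, give every occurrence the same sign. Otherwise let $G_K$ be the subgraph of $G'$ induced by the variables that are edges of $K$, together with their slots. It is 2-connected, because $K$ is 2-edge-connected, and it contains at least two nodes of $A$.

Suppose that $G_K$ has a nonzero cycle, possibly formed by two parallel edges. Join it to $A$ by two disjoint paths. One of its two arcs gives a nonzero path with both ends in $A$, which contains a nonzero $A$-path. This contradicts the choice of $Z$.

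Thus all cycles have label zero. In particular, no link carries both labels. We can therefore assign signs to the nodes so that they change precisely across edges of label 1. Extend the signs constantly over each core hyperedge. The resulting signs satisfy properties 3 and 4. ∎

We refer to links and leaves together as *pieces*.

## 6 Subproblem Decompositions

Following [23], we replace subproblems by tables on their boundaries. The decomposition that we use is recursive, and is computed from the hypergraph alone.

**Definition 7 (Table of a subproblem).** For $S\subseteq E$, let $V(S)$ be the union of its hyperedges. Put $\partial S=V(S)\cap V(E\setminus S)$ and $\lambda(S)=|\partial S|$. The other variables of $S$ are *internal*. The *table* $F_S$ maps each assignment of $\partial S$ to the maximum of $\sum_{f\in S}g_f$ over its extensions to $V(S)$.

The single entry of $F_E$ is the optimum. The function $\lambda$ is symmetric and submodular, and therefore
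$$\lambda(U\setminus U')+\lambda(U'\setminus U)\le\lambda(U)+\lambda(U').\tag{1}$$
We write $G_S$ for the graph on $V(S)$ in which two variables are adjacent if they share a hyperedge of $S$.

### 6.1 Reduction to Table Constraints

Put $z=23\nu(H)+2$. Fix an integer $k$ and a nonempty $S\subseteq E$ with $\lambda(S)\le k$. For each $e\in E$, whether or not it belongs to $S$, apply Theorem 5 to $e$ in the hypergraph formed by $S\cup\{e\}$. Call $e$ *good for $S$* if every resulting piece $T$ is a proper subset of $S$ with $\lambda(T)\le k$.

**Lemma 3.** If $e$ is good for $S$, then $F_S$ can be computed from the tables of its pieces in time $2^{O(k+z)}|H|^{O(1)}$.

*Proof.* Enumerate the assignments to $\partial S$ and to those variables of $Z\cap V(S)$ that are not internal to a piece. If $e\notin S$, omit $e$, whose variables in $V(S)$ are now fixed. It remains to maximise the sum of the core functions and the tables of the pieces.

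Give each occurrence of an unfixed variable its own coordinate. This equals the variable if the sign is positive, and its complement otherwise. By Theorem 1(1), each core function is a substitutes function of its coordinates. The table of a leaf, or of a link with a fixed end, now depends on at most one variable and is affine.

Consider a link with unfixed ends $p,q$. All its other boundary variables are fixed, so every remaining $p$–$q$ trail in it is private. If its two signs agree, all these trails are odd, and Theorem 3 shows that its table is submodular in $(p,q)$. If the signs differ, all these trails are even, and the table is submodular in $(p,1-q)$. In both cases it is a substitutes function of its two coordinates.

The two coordinates of a variable must sum to 1. We have therefore obtained a paired problem, which we solve by Theorem 1(3). ∎

**Lemma 4.** Suppose that no hyperedge is good for $S$, and put $W=\partial S$. Then:

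1. $|W|>k-z$.
2. For every $e\in E$, fewer than $2z$ variables suffice to separate $e\cap V(S)$ from $W$ in $G_S$.
3. In polynomial time, we can partition $S$ into proper subsets $U$ with $\lambda(U)<2z$.

*Proof.* For each $e$, choose a piece $T$ with $T=S$ or $\lambda(T)>k$. Let $I$ be the set of variables that $T$ shares with $(S\cup\{e\})\setminus T$. Then $|I|\le z$ and $\partial T\subseteq I\cup(W\cap V(T))$.

If $\lambda(T)>k$, it follows that $|W\cap V(T)|>k-z$. This case must hold when $e\in S$, which proves part 1. In either case $|W\setminus V(T)|<z$, so
$$C_e=I\cup(W\setminus V(T))$$
has fewer than $2z$ elements. A path from $e\cap V(S)$ to $W$ either ends outside $V(T)$, or has a first variable in $V(T)$, which belongs to $I$. This proves part 2.

For $e\in S$, the set $U_e=S\setminus T$ is a proper subset of $S$ containing $e$, and $\partial U_e\subseteq C_e$. These sets cover $S$. Whenever two of them intersect, (1) allows us to replace one by its difference with the other while keeping $\lambda<2z$. The sets still cover $S$, and their total size decreases. Repeating this and discarding empty sets proves part 3. ∎

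We can now prove the converse of Theorem 2.

**Theorem 6.** Every substitutes instance on $H$ can be solved in time $2^{O(\nu(H))}|H|^{O(1)}$, given a solver for Boolean weighted CSP instances with explicit tables of arity $O(\nu(H)+1)$. In particular, $2^{O(\nu(H))}|H|^{O(1)}$ queries to the constraints suffice.

*Proof.* Take $k=2z$ and decompose recursively, starting from $S=E$. If some hyperedge is good for $S$, the children of $S$ are its pieces. Otherwise they are the sets from Lemma 4(3). The children are disjoint proper subsets with $\lambda\le k$, so the recursion has at most $2|E|$ nodes.

Compute the tables from the bottom up. At a node with a good hyperedge, use Lemma 3. At any other node the children partition $S$, so each entry of $F_S$ is the optimum of an instance consisting only of their tables. We pass this instance to the solver, which needs no access to the original constraints. An optimal assignment is recovered by tracing back through the tables.

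We need not know $\nu(H)$. Before making any query, we try $k=1,2,\dots$ until the construction keeps $\lambda\le k$ throughout. ∎

### 6.2 Bounded Submodular Width

Under a structural restriction, the solver can be replaced by a balanced separator step in the style of Robertson and Seymour [22].

**Theorem 7.** If $\mathsf{subw}(H)\le s$ with $s\ge1$, then every substitutes instance on $H$ can be solved in time $2^{O(s(\nu(H)+1))}|H|^{O(1)}$. No decomposition needs to be supplied.

*Proof.* Use the same recursion with $k=\lceil8zs\rceil$, changing only the treatment of a set $S$ with no good hyperedge. Put $W=\partial S$. By Lemma 4(1), $|W|>3k/4$.

For $X\subseteq V$, let $b(X)$ be the maximum number of disjoint paths from $X\cap V(S)$ to $W$ in $G_S$. This function is monotone and submodular. By Lemma 4(2), $b(e)<2z$ for every $e\in E$. Hence $H$ has a tree decomposition in which every bag $\chi$ satisfies $b(\chi)\le2zs\le k/4$.

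As in any tree decomposition, some bag $\chi$ leaves at most $|W|/2$ variables of $W$ in each component of $G_E-\chi$. Let $C$ be a minimum separator between $\chi\cap V(S)$ and $W$ in $G_S$. Then $|C|\le k/4$. A component of $G_S-C$ that meets $W$ avoids $\chi$, and so contains at most half of $W$.

These components can be put into two groups, each containing at most $2|W|/3$ variables of $W$. We may therefore try all $3^{|W|}$ ways of distributing $W$ between two sides and a separator, and compute a minimum cut for each. This finds a set $C'$ of size at most $k/4$ such that every component of $G_S-C'$ contains at most $2|W|/3$ variables of $W$.

For each component, let the hyperedges of $S$ meeting it form a child. Let each hyperedge of $S$ contained in $C'$ form a child by itself. Every child $T$ satisfies
$$\lambda(T)\le k/4+2|W|/3<|W|\le k,$$
and is consequently a proper subset of $S$. Its boundary lies in $W\cup C'$, so we obtain $F_S$ by enumerating the assignments to this set.

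As before, trying increasing values of $k$ removes the need to know $s$ or $\nu(H)$. ∎

### 6.3 Matchoids

When every variable occurs at most twice, no width restriction is needed for unweighted instances, because the tables themselves have an exchange property.

A nonempty set family $R$ is an *even Δ-matroid* if, for all $X,Y\in R$ and $i\in X\triangle Y$, there is $j\in(X\triangle Y)-i$ with $X\triangle\{i,j\}\in R$. The bases of a matroid are an example.

**Theorem 8 ([24]).** Suppose that every variable of a Boolean CSP instance occurs in exactly two constraints, each an even Δ-matroid given as a table. In polynomial time, we can choose one tuple from each constraint so as to minimise the number of variables on which the chosen tuples disagree.

Consider an unweighted matroid instance in which each variable lies in at most two hyperedges. By adding free unary matroids, which does not change $\nu$, we may assume that each lies in exactly two. Use the substitutes functions
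$$g_f(X)=2r_f(X)-|X|-r_f(f)=-\min_{B\text{ a basis of }M_f}|X\triangle B|.$$

Choose one basis of each matroid. The variables in both of their chosen bases form a solution $X$, and there are $\sum_f r_f(f)-2|X|$ disagreements. Conversely, every solution extends to a choice of bases. The maximum of $\sum_f g_f$ is minus the least number of disagreements. A maximiser, together with a nearest basis in each matroid, therefore yields a largest solution.

**Lemma 5.** For these functions and every $S\subseteq E$, there are an integer $c_S$ and an even Δ-matroid $R_S$ on $\partial S$ such that
$$F_S(X)=-c_S-\min_{Y\in R_S}|X\triangle Y|.$$

*Proof.* A choice of bases for $S$ is a basis $a$ of the direct sum of its matroids, whose elements are slots. Let $c(a)$ count the disagreements at internal variables, and let $\partial a$ be the restriction of $a$ to the slots of boundary variables. Then
$$F_S(X)=-\min_a\big(c(a)+|X\triangle\partial a|\big).$$
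Put $c_S=\min_a c(a)$, call $a$ *optimal* if $c(a)=c_S$, and let $R_S=\{\partial a: a\text{ optimal}\}$.

We claim that for every basis $a$ and optimal basis $b$, there is an optimal $a'$ with
$$a\triangle a'\subseteq a\triangle b\qquad\text{and}\qquad|\partial a\triangle\partial a'|\le c(a)-c_S.$$
Use induction on $|a\triangle b|$. If $a$ is optimal, take $a'=a$. Otherwise some internal variable disagrees in $a$ but not in $b$, and one of its slots $i$ lies in $a\triangle b$. Basis exchange gives another slot $j\in a\triangle b$ such that $a\triangle\{i,j\}$ is a basis. If $j$ is a boundary slot, this changes the boundary in one place and lowers $c$ by one. Otherwise it preserves the boundary and does not increase $c$. Induction proves the claim, and the formula for $F_S$ follows by the triangle inequality.

Now let $a,b$ be optimal and $i\in\partial a\triangle\partial b$. Choose $j\in(a\triangle b)-i$ such that $a_1=a\triangle\{i,j\}$ is a basis. If $j$ is a boundary slot, then $a_1$ is optimal and gives the required exchange in $R_S$.

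Otherwise $c(a_1)=c_S+1$. The claim, applied to $a_1$ and $b$, gives an optimal basis after at most one further boundary change. There is exactly one, because $|\partial a|+c(a)\equiv|a|\pmod2$ for every basis, and all bases have the same size. This change lies in $(\partial a\triangle\partial b)-i$, as required. ∎

**Theorem 9.** If every variable of $H$ lies in at most two hyperedges, then every unweighted matroid instance on $H$ can be solved in time $2^{O(\nu(H))}|H|^{O(1)}$.

*Proof.* Apply Theorem 6 to the functions above. Each call to the solver concerns a partition $S_1,\dots,S_m$ of a set $S$ and an assignment of $\partial S$. We can read $c_{S_i}$ and $R_{S_i}$ from the maximum entries of $F_{S_i}$.

Take the relations $R_{S_i}$ as constraints, and add a unary constraint fixing each variable of $\partial S$. Every variable now occurs exactly twice. By Lemma 5, the required optimum is $-\sum_i c_{S_i}$ minus the least number of disagreements, which Theorem 8 computes. ∎

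### 6.4 Dichotomies

Say that a class $\mathcal H$ has *logarithmic petal number* if there is a constant $c$ with $\nu(H)\le c\log|H|$ for all $H\in\mathcal H$. The class need not be enumerable or closed under any operation.

**Corollary 1.** Let $\mathcal H$ be a class of hypergraphs, and let constraints be given by oracles.

1. Matroid instances on $\mathcal H$ can be solved with polynomially many queries if and only if $\mathcal H$ has logarithmic petal number.
2. If $\mathcal H$ has bounded submodular width, they can be solved in polynomial time if and only if $\mathcal H$ has logarithmic petal number.
3. If every variable lies in at most two hyperedges, unweighted matroid instances on $\mathcal H$ can be solved in polynomial time if and only if $\mathcal H$ has logarithmic petal number.

Parts 1 and 2 also hold for substitutes instances. The algorithms are deterministic, and the lower bounds hold for randomised algorithms.

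*Proof.* Sufficiency follows from Theorems 6, 7 and 9. If $\nu(H)/\log|H|$ is unbounded, the bound in Theorem 2 exceeds every polynomial in $|H|$ on some member of the class. It applies to substitutes instances because a value query to the functions of Section 2.1 is a rank query. ∎

The same boundary holds for constraints given by descriptions, under a nonuniform form of the exponential time hypothesis.

**Corollary 2.** Suppose that, for some $\varepsilon>0$ and all sufficiently large $h$, 3-SAT on $h$ variables requires circuits of size $2^{\varepsilon h}$. Then there is a catalogue of explicitly described matroid constraints, with polynomial-time independence tests, for which parts 2 and 3 of Corollary 1 hold.

*Proof.* The algorithms apply to any such catalogue. For the lower bound, use the matroids of Theorem 2, describing $\mathcal F$ by a 3-CNF formula on $h$ variables. Assign two of the pairs to each variable, one for each truth value. Let $\mathcal F$ consist of the candidates that encode satisfying assignments. Independence can be tested in polynomial time, and the optimum reveals whether the formula is satisfiable.

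With $H$ and its petals as advice, a polynomial-time algorithm gives circuits of size $|H|^{O(1)}$ for $h=\lfloor\nu(H)/2\rfloor$. If $\nu(H)/\log|H|$ is unbounded, this size is $2^{o(h)}$ along an infinite sequence of values of $h$. ∎

## 7 Summary

We have determined the query complexity of overlapping matroid constraints on every hypergraph, up to a constant in the exponent and a polynomial factor. Either many disjoint odd cycles pass through one constraint, or the instance has a recursive subproblem decomposition in which the constraints are consulted only through valuated matroid intersection. For bounded submodular width, and for unweighted matchoids, this identifies exactly the classes solvable in polynomial time. It answers the dichotomy question of [23] for matroid constraints in these two settings.

We have not classified running time on all classes of hypergraphs. Such a classification must also account for the explicit table instances, which include maximum weight independent set already at arity two. Our running time bound for matchoids is also limited to unit weights, since it relies on Theorem 8.
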